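# A Lower Bound for Sieve Likelihood Estimation in ODE Survival Models: The Cost of Fixing One Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

In the survival model $\Lambda'=\alpha(t)\exp(x^T\beta)q(\Lambda)$, Tang, He, Xu and Zhu fix one coefficient at 1, fit $\log\alpha$ and $\log q$ by splines, and give conditions under which the other coefficients are estimated efficiently. We show that an arbitrarily small change in the units of one covariate can destroy this conclusion, however smooth $\alpha$ and $q$ are.

Let the fixed coefficient have true value $1/c$, where $c>1/2$ and $c\ne1$, and let $h_n$ be the first knot for $\log q$. We impose fixed scale-invariant bounds on the splines, without which the likelihood is unbounded. The meshes are regular, with $n^{-3/5}\ll h_n\ll1$, and the mesh for $\alpha$ is no coarser at the origin than that for $q$. The fitted log hazard then has error of exact order $h_n^{1/2}$. For $c$ near 1, the coefficients have error at least of order $h_n$ for one of any two choices of the fixed coefficient.

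Suppose further that the covariates have linear conditional mean given the index, that censoring depends only on the index, and that some free covariate is correlated with the index. For $c$ near 1, the error is then of exact order $n^{-1/2}+h_n$. Thus $n^{1/7}$ equally spaced knots give the rate $n^{-1/7}$.

Finally, even when $c=1$, the smooth least favorable directions assumed in the existing theory need not exist. Under a Cox model with a given covariate distribution, they exist for at most one value of $\beta$.

## 1 Introduction

Transformation models describe covariate effects on a censored event time without assuming proportional hazards. Tang, He, Xu and Zhu (2023), cited below as THXZ, write the model with unknown transformation and unknown error distribution as an ordinary differential equation (ODE) for the cumulative hazard:

$$
\Lambda'(t,x)=\exp\{x^T\beta+\gamma(t)+g(\Lambda(t,x))\},\qquad \Lambda(0,x)=0. \tag{1}
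$$

Here $\gamma=\log\alpha$ and $g=\log q$. They set the first coefficient to 1 and maximize the likelihood over splines for $\gamma$ and $g$. Their Theorem 1 gives a convergence rate that improves with smoothness, and their Theorem 2 gives efficiency of the remaining coefficients. Meng, Tang, Xu and Zhu (2025) use the same construction for recurrent events.

We call the fixed coefficient the *anchor*. Rescaling $\beta$ adds logarithmic singularities at the origin to both $\gamma$ and $g$, so at most one scale makes these functions smooth. The existing theory therefore requires the anchor to equal 1 on that particular scale, which depends on the units in which the covariate happens to be recorded. One might hope that this requirement is only technical, since the singularities are square integrable and affect few observations. This paper shows that it cannot be removed.

Suppose that the anchor is wrong by a factor $c>1/2$, $c\neq1$, and let $h_n$ be the first knot for $g$. Under the bounds of Section 3 and the conditions of Section 4, we obtain the following results.

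- **Lower bounds.** The log hazard has error of exact order $|c-1|h_n^{1/2}$. If $c$ is near 1, at least one of any two anchors gives coefficient error $\gtrsim|c-1|h_n$. Additional smoothness improves neither bound.
- **Sharpness.** Under a linearity condition on the design, the estimator equals an efficient estimator plus a bias of order at most $h_n$. The order is exact if $c$ is near 1 and a free covariate is correlated with the index. In that case efficiency holds if and only if $h_n=o(n^{-1/2})$.
- **Least favorable directions.** Even with a correct anchor, condition (C7) of THXZ is very restrictive. Under a Cox model it holds for at most one $\beta$, and it fails in their two simulation designs with smooth $\gamma$ and $g$.

The lower bounds concern the sieve estimator and are not minimax bounds for the model.

Section 2 describes the rescaling and related work. Section 3 defines the estimator, Section 4 states the results, and Section 5 gives an example. Section 6 discusses what remains open. Proofs are in the Supplemental Material.

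## 2 The ODE Model and Its Scale

### 2.1 Rescaling the coefficients

Put $R(t)=\int_0^te^{\gamma(s)}ds$ and $H(u)=\int_0^ue^{-g(s)}ds$. The solution of (1) for $\theta=(\beta,\gamma,g)$ is given by

$$
H(\Lambda_\theta(t,x))=e^{x^T\beta}R(t). \tag{2}
$$

We use (2) as the definition when $\gamma$ or $g$ is singular at 0. The hazard is $\lambda_\theta=\Lambda_\theta'$, and a subscript 0 denotes true values.

For $\sigma>0$, define

$$
\theta^\sigma=(\sigma\beta_0,\gamma^\sigma,g^\sigma),\qquad
\gamma^\sigma=\gamma_0+(\sigma-1)\log R_0,\qquad
g^\sigma=g_0-(\sigma-1)\log H_0. \tag{3}
$$

This replaces $(R_0,H_0)$ by $(R_0^\sigma/\sigma,H_0^\sigma/\sigma)$, so every $\theta^\sigma$ has hazard $\lambda_0$. If $\gamma_0$ and $g_0$ are bounded, then $\gamma^\sigma$ and $g^\sigma$ are unbounded for all $\sigma\ne1$.

Throughout, $\theta_0$ is the smooth representative, and reference units are chosen so that $\beta_{01}=1$. Suppose that the first covariate is recorded as $cX_1$. Its true coefficient is then $1/c$. Fixing that coefficient at 1 is the same as imposing $\beta_1=c$ in the reference units, and the target becomes $c\beta_0$. We use this second description.

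### 2.2 Related results and their limitations

It is well known that behavior near duration zero can determine the scale in mixed proportional hazard models; see Ridder (1990), Horowitz (1999), and Ridder and Woutersen (2003). Hahn (1994) found a related singularity of the information matrix. These papers do not study the effect on a spline estimator of coefficient ratios. The ratios themselves can be estimated at the root-$n$ rate by rank methods under suitable conditions (Khan and Tamer, 2007).

Chiappori, Komunjer and Kristensen (2015) show that a normalization can affect the rate at which a transformation is estimated. Freyberger (2021) finds scale restrictions that cause inconsistency in skill formation models, and Gao (2026) studies singularities created by normalizations. In our setting the normalized parameter $\theta^c$ fits the data distribution exactly and the estimator remains consistent. The loss comes from approximating $\theta^c$ by splines near one point.

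We borrow the linearity condition from Li and Duan (1989), who use it to protect coefficient ratios against link misspecification when the scale is free. We borrow graded meshes from approximation theory (Rice, 1969). The global effect of a local singularity also has a parallel in the pollution effect for finite elements (Wahlbin, 1984).

## 3 Maximum Likelihood Estimation

Let $T$ be the event time and $C\le\tau$ the censoring time. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=1(T\le C)$ and $X\in\mathbb R^d$ with $d\ge2$. Write $\mathbb P_n$ and $P$ for empirical and true expectation. The log-likelihood of one observation is

$$
\ell_\theta=\Delta\log\lambda_\theta(Y,X)-\Lambda_\theta(Y,X).
$$

We fit $\gamma$ on $[0,\tau]$ and $g$ on a fixed interval $[0,\bar\mu]$. To make (2) always solvable, set $g(u)=g(\bar\mu)+\bar\mu g'(\bar\mu)(1-\bar\mu/u)$ for $u>\bar\mu$. The pairs $(\gamma+b,g-b)$, $b\in\mathbb R$, are identified with one another and represented by the pair with $\gamma(\tau)=0$.

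Let $\Theta$ consist of all $\theta$ with $|\beta|\le M$ such that $\gamma$ and $g'$ are locally Lipschitz away from 0 and

$$
\begin{gathered}
|t\gamma'(t)|\le M,\qquad |ug'(u)|+|u^2g''(u)|\le M,\\
q(u)H(u)\le Mu,\qquad |\gamma(\tau s)+g(\bar\mu s)|\le M
\end{gathered} \tag{4}
$$

for almost all $t\in(0,\tau]$, $u\in(0,\bar\mu]$ and $s\in(0,1]$. Let $\Theta_n\subset\Theta$ be the subset in which $\gamma$ and $g$ are splines with deterministic simple knots. The spline orders are fixed, at least 2 for $\gamma$ and at least 3 for $g$. The estimator is

$$
\hat\theta=(\hat\beta,\hat\gamma,\hat g)\in\arg\max\{\mathbb P_n\ell_\theta:\ \theta\in\Theta_n,\ \beta_1=c\}. \tag{5}
$$

**Remark 1.** THXZ state no bound on the spline coefficients, although their proofs take $\hat g$ and its first two derivatives to be bounded. Some bound is necessary. To see this, suppose that $\Delta_1=1$, fix $\beta$, and set $\gamma=0$. Let $B$ be a B-spline supported inside $(0,\bar\mu)$ with maximum at $u^*$. Take $g=NB+b_N$, with $b_N$ chosen so that $H(u^*)=e^{X_1^T\beta}Y_1$ for the first observation. As $N\to\infty$, the constants $b_N$ and all fitted cumulative hazards stay bounded. All log hazards are bounded below and the first tends to infinity. Hence the unrestricted likelihood is unbounded.

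**Remark 2.** For large $M$, the bounds (4) admit any family in which $\gamma,\gamma',g,g',g''$ are uniformly bounded. They also admit the singular parameter $\theta^c$. Thus the bounds and the anchor are compatible with an exact fit, and only the spline requirement prevents one.

## 4 Theoretical Properties

Write $V=X^T\beta_0$, and let a subscript $-1$ delete the first coordinate of a vector. We use the following conditions.

**(B1)** $X$ has compact support $\mathcal X$ and nonsingular covariance matrix, $\beta_{01}=1$, and the support $\mathcal V$ of $V$ is an interval.

**(B2)** $C$ and $T$ are independent given $X$, $0<C\le\tau$, and $\Pr(Y=\tau\mid X)\ge\delta_0>0$.

**(B3)** $\gamma_0$ and $g_0$ have Lipschitz derivatives on $[0,\tau]$ and $[0,\bar\mu]$, respectively, and $\mu:=\max_{x\in\mathcal X}\Lambda_0(\tau,x)<\bar\mu$.

**(B4)** The first knot interval for $g$ is $[0,h_n]$, where $h_n\to0$ and $n^{3/5}h_n\to\infty$. For a constant $L$, adjacent intervals in either mesh have length ratio at most $L$, and every knot interval $[s,s+l]$ satisfies $l\le Lh_n^{1/3}(s+h_n)^{2/3}$.

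Conditions (B1)–(B3) correspond to conditions (C1)–(C4) of THXZ, with a connected covariate domain and follow-up ending at $\tau$. They allow analytic $\gamma_0$ and $g_0$.

Condition (B4) covers two useful cases, subject to its rate requirement. If $g$ has $K$ equally spaced knots and $\gamma$ has at least as many, then $h_n\asymp K^{-1}$. If both meshes have knots proportional to $(j/K)^3$, then $h_n\asymp K^{-3}$.

Fix a compact interval $J\subset(1/2,\infty)$ with 1 in its interior, and fix any sufficiently large $M$. The factor $c\in J\setminus\{1\}$ does not change with $n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the data distribution, $\bar\mu$, $J$, $M$, $L$ and the spline orders, but not on $n$ or $c$. Define

$$
D_\theta=\log(\lambda_\theta/\lambda_0),\qquad \|f\|^2=E\int_0^\tau f(t,X)^2dt .
$$

**Theorem 1** (Exact rate for the hazard). *Under (B1)–(B4), for every $c\in J\setminus\{1\}$ we have $\hat\beta\to c\beta_0$ in probability and, with probability tending to one,*

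$$
\|D_{\hat\theta}\|\asymp|c-1|\,h_n^{1/2}.
$$

With equally spaced knots, the approximation rate $K^{-p}$ for $p$-smooth functions is therefore replaced by $K^{-1/2}$. A slow rate for a nuisance parameter need not harm the coefficients. The next theorem shows that here it does.

**Theorem 2** (Lower bound for the coefficients). *Assume (B1)–(B4) and $\beta_{02}=1$. For $j=1,2$, let $\hat\beta^{(j)}$ be the estimator (5) with constraint $\beta_j=c$. There is $\varepsilon_0>0$ such that, whenever $0<|c-1|\le\varepsilon_0$, with probability tending to one,*

$$
|\hat\beta^{(1)}-c\beta_0|+|\hat\beta^{(2)}-c\beta_0|\gtrsim|c-1|\,h_n .
$$

The requirement $\beta_{02}=1$ only chooses reference units for a second covariate with nonzero effect. Thus, if $\sqrt n\,h_n\to\infty$, every model satisfying (B1)–(B3) with two relevant covariates has a choice of units and anchor for which the estimator is not root-$n$ consistent.

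To treat a single anchor and obtain a matching upper bound, we add one condition.

**(B5)** $E(X\mid V)=aV$ for some $a\in\mathbb R^d$, and the law of $C$ given $X$ depends only on $V$.

The first part holds for centered elliptical covariates, and for centered exchangeable covariates with equal coefficients. Necessarily $a=\operatorname{Cov}(X,V)/\operatorname{Var}(V)$.

Let $\xi_\theta$ be the derivative of $\ell_\theta$ with respect to the index $X^T\beta$, and put

$$
W=X-aV,\qquad \ell^*=W_{-1}\xi_{\theta_0},\qquad I=P(\ell^*\ell^{*T}).
$$

Under (B5), $\ell^*$ is the efficient score and $I$ is nonsingular (Sections S4 and S5). The efficiency bound for $c\beta_{0,-1}$ is therefore $c^2I^{-1}$.

**Theorem 3** (Expansion of $\hat\beta$). *Under (B1)–(B5), for every $c\in J\setminus\{1\}$,*

$$
\hat\beta_{-1}-c\beta_{0,-1}
=cI^{-1}\mathbb P_n\ell^*-c^2(c-1)\,\kappa_nh_n\,I^{-1}a_{-1}
+o_p(n^{-1/2}+h_n|a_{-1}|).
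$$

*The random scalar $\kappa_n$ satisfies $|\kappa_n|\lesssim1$ with probability tending to one. There is $\varepsilon_0>0$ such that, if $0<|c-1|\le\varepsilon_0$, then also $\kappa_n\gtrsim1$ with probability tending to one.*

**Corollary 1.** *Assume (B1)–(B5), $\operatorname{Cov}(X_{-1},V)\ne0$ and $0<|c-1|\le\varepsilon_0$.*

1. *$\hat\beta$ is root-$n$ consistent if and only if $h_n=O(n^{-1/2})$.*
2. *$\sqrt n(\hat\beta_{-1}-c\beta_{0,-1})\to_dN(0,c^2I^{-1})$ if and only if $h_n=o(n^{-1/2})$.*
3. *If $\sqrt n\,h_n\to\infty$, then $|\hat\beta-c\beta_0|\asymp|c-1|h_n$ with probability tending to one. Every confidence region that contains $\hat\beta$ and has diameter $O_p(n^{-1/2})$ then has coverage tending to zero.*

In this setting, efficiency with equally spaced knots requires $K/\sqrt n\to\infty$, whereas the theorems of THXZ allow fewer than $n^{1/6}$ knots for $g$. Grading the mesh is much cheaper. Under (B1)–(B3) and (B5), knots proportional to $(j/K)^3$ with $n^{1/6}\ll K\ll n^{1/5}$ give efficiency for every $c\in J\setminus\{1\}$.

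**Remark 3.** Theorems 1 and 3 also hold for any solution of the unrestricted anchored score equations that lies in $\Theta_n$ and comes within $o_p(h_n)$ of the maximum in (5). Their proofs use only near-maximality and first-order conditions.

We now turn to a correct anchor, $c=1$. Condition (C7) of THXZ requires the least favorable directions for $\gamma$ and $g$ to be smooth up to the origin. Even continuity is a strong requirement.

**Theorem 4** (Least favorable directions). *Assume (B1)–(B3).*

1. *If $\beta_{02}=1$, then (C7) fails for at least one of the anchors $X_1$ and $X_2$.*
2. *Under (B5), (C7) holds if and only if $\operatorname{Cov}(X_{-1},V)=0$.*
3. *If $g_0$ is constant, then (C7) implies $\operatorname{Cov}(X_{-1},e^V)=0$. For a given law of $X$, at most one $\beta_{0,-1}$ satisfies this equation. If $X_1$ is independent of $X_{-1}$, that value is $0$.*

Part 3 concerns data from a Cox model fitted with both functions unknown. Theorem 4 limits the situations in which Theorem 2 of THXZ applies. It does not assert that the conclusion of that theorem is false when $c=1$.

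## 5 An Example

Consider settings 2) and 3) in Section 5.2 of THXZ. There are three independent, identically distributed, symmetric truncated normal covariates, and $\beta_0=(1,1,1)^T$. The pair $(\alpha_0,q_0(u))$ is either $(2,e^{-u})$ or $(1,2/(1+u))$. Censoring is independent and uniform, and we end follow-up at a time $\tau$ below its upper limit.

By exchangeability, (B5) holds with $a=(1/3,1/3,1/3)^T$. Theorem 4 shows that (C7) fails in both settings. Exchangeability also gives $I=\iota(\mathrm{Id}_2-\mathbf 1\mathbf 1^T/3)$ for some $\iota>0$, so $I^{-1}a_{-1}=\mathbf 1/\iota$.

Now record the first covariate as $cX_1$, with $0<|c-1|\le\varepsilon_0$. Use the knot counts of THXZ, $\lfloor n^{1/5}\rfloor$ for $\gamma$ and $\lfloor n^{1/7}\rfloor$ for $g$, with equal spacing. Theorem 3 gives, with probability tending to one,

$$
\frac{c-\hat\beta_j}{c-1}\asymp n^{-1/7},\qquad j=2,3 .
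$$

Both coefficients are underestimated if $c>1$ and overestimated if $c<1$.

## 6 Discussion

Once the nuisance functions are splines, the units of the anchor can determine the convergence rate. In the setting of Corollary 1, the first knot is the only feature of the mesh that enters this rate.

Three restrictions remain. The lower bound for the coefficients is proved for $c$ near 1; for larger mismatches we have not excluded values of $c$ at which the leading bias vanishes. The matching upper bound for the coefficients uses (B5). Finally, we do not treat $c\le1/2$, data-dependent knots, or a mesh for $\gamma$ that is much coarser at the origin than the mesh for $g$.

---

# Supplemental Material

Section S1 collects the lemmas, and Section S2 proves Theorem 1. The main step is in Section S3, where we show that the Lagrange multiplier of the anchor has order $|c-1|h_n$. Section S4 deduces Theorems 2 and 3, and Section S5 proves Theorem 4.

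Write $h=h_n$, $\varepsilon=c-1$, $\|f\|_x^2=\int_0^\tau f(t,x)^2dt$ and $y(t,x)=\Pr(Y\ge t\mid X=x)\in[\delta_0,1]$. We abbreviate "with probability tending to one" by w.h.p.

Choose $\delta_1>0$ and a compact interval $J'$ with $J\subset J'\subset(1/2,\infty)$ such that $c\pm\delta_1\varepsilon\in J'$ for all $c\in J$. Fix $k$ with $1-\min J'<k<1/2$. We use Hardy's inequality in the following form: for $b<1/2$, the map $f\mapsto t^{b-1}\int_0^ts^{-b}|f(s)|\,ds$ is bounded on $L_2[0,\tau]$.

## S1 Lemmas

When convenient, we write $\lambda_\theta(t;z)$ for the hazard at index value $z=x^T\beta$. By (2),

$$
\varphi_\theta:=\partial_z\log\lambda_\theta=1+(g'qH)(\Lambda_\theta),\qquad
\xi_\theta=\Delta\varphi_\theta-(qH)(\Lambda_\theta),
$$

where the second expression is evaluated at $(Y,X)$.

**Lemma 1** (Uniform bounds). *Uniformly over $\Theta$ and bounded $z$, we have $q(u)H(u)\asymp u$, $\Lambda_\theta\asymp t$ and $\lambda_\theta\asymp1$. The functions $\lambda_\theta$, $\varphi_\theta$ and $\xi_\theta$ are uniformly bounded and uniformly Lipschitz in $z$.*

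*The set $\Theta$ is convex. It is compact under convergence of $\beta$ and locally uniform convergence of $\gamma,g,g'$ away from 0. For each $t>0$, the quantities $\Lambda_\theta,\lambda_\theta,\varphi_\theta$ are continuous in $(\theta,z)$.*

*Proof.* Since $|ug'|\le M$, integration over $[u/2,u]$ gives $qH\gtrsim u$. The reverse bound follows from (4) and the bounded oscillation of $g$ beyond $\bar\mu$. Thus $d\log H/d\log u\asymp1$. The last bound in (4) gives $R(\tau s)\asymp H(\bar\mu s)$, so (2) yields $\Lambda_\theta\asymp t$. Hence $\gamma(t)+g(\Lambda_\theta)$ is bounded. Moreover, for some constant $b>0$,

$$
H(s)/H(u)\lesssim(s/u)^b,\qquad R(s)/R(u)\lesssim(s/u)^b\qquad(s\le u). \tag{S1}
$$

Both $ug'(u)$ and $q(u)H(u)/u$ are bounded and Lipschitz in $\log u$, and $\partial_z\log\Lambda_\theta$ is bounded. This gives the Lipschitz statements.

The map $g\mapsto q(u)H(u)=\int_0^ue^{g(u)-g(s)}ds$ is convex, so $\Theta$ is convex. Compactness follows from the Arzelà–Ascoli theorem and Fatou's lemma. Continuity follows from (2), because (S1) controls the integrals uniformly near 0. ∎

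In particular, the maximum in (5) is attained whenever its feasible set is nonempty, which Lemma 3 will ensure.

For $\theta,\tilde\theta\in\Theta$, define

$$
r_{\theta,\tilde\theta}=x^T(\tilde\beta-\beta)+(\tilde\gamma-\gamma)(t)+(\tilde g-g)(\Lambda_\theta),
\qquad \rho_\theta=r_{\theta_0,\theta}.
$$

These functions are uniformly bounded by (4) and Lemma 1. By (2) and (3), $\rho_\theta=r_{\theta^\sigma,\theta}$ for every $\sigma$.

Let $\dot\Lambda$, $\psi$ and $\dot\ell$ be the derivatives of $\Lambda$, $\log\lambda$ and $\ell$ at $\theta$ in the direction $\tilde\theta-\theta$. Differentiating (2), with (S1) providing domination, gives

$$
\dot\Lambda=q(\Lambda_\theta)\int_0^t\frac{r\lambda_\theta}{q(\Lambda_\theta)}\,ds=\int_0^t\psi\lambda_\theta\,ds,
\qquad \psi=r+g'(\Lambda_\theta)\dot\Lambda. \tag{S2}
$$

Thus $\sup|\psi|\lesssim\sup|r|$ and $\dot\ell=\Delta\psi-\dot\Lambda$. Since $P\{\Delta f(Y,X)\}=E\int f\lambda_0y\,dt$ and $D_\theta$ is bounded,

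$$
\begin{aligned}
P(\ell_{\theta_0}-\ell_\theta)&=E\!\int(e^{D_\theta}-1-D_\theta)\lambda_0y\,dt\asymp\|D_\theta\|^2,
&P(\ell_\theta-\ell_{\theta_0})^2&\lesssim\|D_\theta\|^2,\\
P\dot\ell&=E\!\int\psi(\lambda_0-\lambda_\theta)y\,dt,
&P\dot\ell^2&\lesssim\|\psi\|^2 .
\end{aligned} \tag{S3}
$$

**Lemma 2** (Comparison of norms). *For all $\theta,\tilde\theta\in\Theta$, $\|r_{\theta,\tilde\theta}\|\lesssim\|D_{\tilde\theta}-D_\theta\|$. If $\theta$ also satisfies*

$$
q(u)/q(s)\lesssim(u/s)^k\qquad(0<s\le u), \tag{S4}
$$

*then $\|\psi_{\theta,\tilde\theta}\|\lesssim\|r_{\theta,\tilde\theta}\|$ and $\|D_\theta\|\lesssim\|\rho_\theta\|$.*

*Proof.* Equation (1) gives

$$
r_{\theta,\tilde\theta}=D_{\tilde\theta}-D_\theta+\tilde g(\Lambda_\theta)-\tilde g(\Lambda_{\tilde\theta}). \tag{S5}
$$

The last difference is $O(|\Lambda_\theta-\Lambda_{\tilde\theta}|/t)=O(t^{-1}\int_0^t|D_{\tilde\theta}-D_\theta|)$. Hardy's inequality proves the first claim.

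Under (S4), (S2) gives $|\dot\Lambda|/t\lesssim t^{k-1}\int_0^ts^{-k}|r|\,ds$, which proves the second claim. Finally, (2) implies

$$
H(\Lambda_\theta)-H(\Lambda_0)=\int_0^t(e^{\rho_\theta}-1)\frac{\lambda_0}{q(\Lambda_0)}\,ds .
$$

Hence $|\Lambda_\theta-\Lambda_0|/t\lesssim t^{k-1}\int_0^ts^{-k}|\rho_\theta|\,ds$. The third claim follows from (S5) and Hardy's inequality. ∎

**Lemma 3** (Spline approximation).

*(a) For sufficiently large $M$ and every $\sigma\in J'$, we have $\theta^\sigma\in\Theta$, and there is $\theta_n^\sigma=(\sigma\beta_0,\gamma_n^\sigma,g_n^\sigma)\in\Theta_n$ with*

$$
\|D_{\theta_n^\sigma}\|\lesssim|\sigma-1|h^{1/2}+h^{2/3}.
$$

*The functions $\gamma_n^1-\gamma_0$ and $g_n^1-g_0$ are uniformly $O(h^{2/3})$ on $[0,\tau]$ and $[0,\bar\mu]$.*

*(b) Every $\theta\in\Theta_n$ satisfies $|g'|\lesssim1/h$ on $[0,h]$ and*

$$
h|\beta-\beta_0|^2\lesssim\|D_\theta\|^2+h^3 .
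$$

*Proof.* (a) On a mesh with bounded adjacent ratios, there is a linear spline quasi-interpolant $Q$ with the following property (Schumaker, 2007, Section 6.4). On a knot interval of length $l$,

$$
|(f-Qf)^{(i)}|\lesssim l^{2-i}\sup|f''|,\qquad i=0,1,2,
$$

where the supremum is over a bounded number of neighboring intervals. Set

$$
\begin{aligned}
\gamma_n^\sigma&=Q\big[\gamma_0+(\sigma-1)\{\log(R_0(t)/t)+\log(t+h)\}\big],\\
g_n^\sigma&=Q\big[g_0-(\sigma-1)\{\log(H_0(u)/u)+\log(u+h)\}\big].
\end{aligned}
$$

By (B3), every term other than $\log(\cdot+h)$ has bounded second derivative, so its approximation error is $O(h^{2/3})$. By (B4), $s+h$ changes by a bounded factor across neighboring intervals. The error for $\log(s+h)$ is therefore $O(\{h/(s+h)\}^{2/3})$, and the $i$th derivative of its approximant is $O((s+h)^{-i})$ for $i=1,2$.

It follows that $\gamma_n^\sigma=(\sigma-1)\log(t+h)+O(1)$ and $g_n^\sigma=-(\sigma-1)\log(u+h)+O(1)$. These estimates give (S4), and give (4) with a constant independent of $n$ and $\sigma$. For $\theta^\sigma$, the bounds (4) follow directly from (3).

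Since $\Lambda_0\asymp t$, we have $|\log(1+h/t)-\log(1+h/\Lambda_0)|\lesssim h/(t+h)$. Comparing $\theta_n^\sigma$ with $\theta^\sigma$ gives

$$
|\rho_{\theta_n^\sigma}|\lesssim|\sigma-1|\{h/(t+h)\}^{2/3}+h^{2/3}.
$$

Square, integrate, and apply Lemma 2.

(b) On $[0,h]$, $g'$ is a polynomial of bounded degree with $|ug'(u)|\le M$. Equivalence of norms on polynomials gives $|g'|\lesssim1/h$ there.

Put $b(x)=\lambda_0(0,x)$ and fix a small $\delta>0$. For $t\le\delta h$, both $b(x)t$ and $\Lambda_0(t,x)=b(x)t+O(h^2)$ lie in $[0,h]$. Thus

$$
\rho_\theta(t,x)-\rho_\theta(t,\tilde x)
=(x-\tilde x)^T(\beta-\beta_0)+g(b(x)t)-g(b(\tilde x)t)+O(h).
$$

Apart from the remainder, the right side is a polynomial $p(t)$ of bounded degree with $p(0)=(x-\tilde x)^T(\beta-\beta_0)$. Such polynomials satisfy $\int_0^{\delta h}p^2\gtrsim hp(0)^2$. Average over independent copies $x,\tilde x$ of $X$, and use (B1) and $\|\rho_\theta\|\lesssim\|D_\theta\|$. ∎

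**Lemma 4** (Empirical process). *Let $\mathcal F$ consist of the functions $\ell_\theta-\ell_{\theta_0}$, $\dot\ell_{\theta,\tilde\theta}$ and $X_j(\xi_\theta-\xi_{\tilde\theta})$, for $\theta,\tilde\theta\in\Theta$ and $j\le d$. Then*

$$
\sup_{f\in\mathcal F}\frac{|(\mathbb P_n-P)f|}{n^{-1/2}(Pf^2)^{1/6}+n^{-3/5}}=O_p(1).
$$

*In particular, $(\mathbb P_n-P)f_n=o_p(h)$ for any random $f_n\in\mathcal F$ with $Pf_n^2=O_p(h)$.*

*Proof.* The display holds for every uniformly bounded class that contains 0 and has $L_2(P)$ bracketing entropy $O(\delta^{-4/3})$ (van de Geer, 2000, Lemma 5.13). We verify this entropy bound.

Let $N$ be a large constant and $\eta>0$ be small. The functions $\gamma$, $g$ and $ug'(u)$ are uniformly Lipschitz in the logarithm of their argument. Hence $\Theta$ can be divided into $\exp\{O(\eta^{-1}\log(1/\eta))\}$ cells within which $\beta$ varies by $O(\eta)$, as do these three functions at arguments above $\eta^N$.

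Let $\theta$ and $\tilde\theta$ each vary within one cell, and let $t\ge\eta^2$. Rewrite (S2) as

$$
\dot\Lambda=(qH)(\Lambda_\theta)\left\{x^T(\tilde\beta-\beta)
+\frac{\int_0^t(\tilde\gamma-\gamma)\,dR}{R(t)}
+\frac{\int_0^{\Lambda_\theta}(\tilde g-g)\,dH}{H(\Lambda_\theta)}\right\}.
$$

The integrands are $O(1+|\log s|)$. By (S1), for large $N$ the range $(0,\eta^N)$ contributes $O(\eta)$ to each ratio, and contributes a fraction $O(\eta)$ of $R(t)$ and $H(\Lambda_\theta)$. By (2), $\log\Lambda_\theta$ therefore varies by $O(\eta)$. Consequently $\log\lambda_\theta$, $\varphi_\theta$, $\dot\Lambda/\Lambda_\theta$ and $\psi$ vary by $O(\eta\log(1/\eta))$.

All functions in $\mathcal F$ are uniformly bounded. They are $O(\eta^2)$ on $\{Y<\eta^2,\Delta=0\}$, and $\Pr(Y<\eta^2,\Delta=1)\lesssim\eta^2$. Each pair of cells thus gives brackets of size $O(\eta\log(1/\eta))$. The entropy is $O(\delta^{-1}\log^2(1/\delta))$, which suffices.

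The final claim follows because $n^{3/5}h\to\infty$ implies $n^{-1/2}h^{1/6}=o(h)$. ∎

**Lemma 5** (Identification and stability).

*(a) If $\theta\in\Theta$, $\beta_1=c$ and $\|D_\theta\|=0$, then $\beta=c\beta_0$. Moreover, for $v\in\mathcal V$,*

$$
\lambda_\theta(t;cv)=\lambda_0(t;v),\qquad c\varphi_\theta(t;cv)=\varphi_0(t;v),\qquad c\xi_\theta=\xi_{\theta_0}.
$$

*(b) For each $\eta>0$ there is $\zeta>0$, independent of $c\in J$, with the following property. If $\theta\in\Theta$, $u\in(0,\mu]$, $|\beta-c\beta_0|\le\zeta$ and $\|D_\theta\|^2\le\zeta u$, then $|u(g-g^c)'(u)|\le\eta$.*

*Proof.* (a) Put $G(s)=(g-g_0)(H_0^{-1}(e^s))$. By Lemma 2 and continuity, $\rho_\theta=0$ on $(0,\tau]\times\mathcal X$. That is,

$$
x^T(\beta-\beta_0)+(\gamma-\gamma_0)(t)+G(x^T\beta_0+\log R_0(t))=0 .
$$

Subtract this identity at two covariate values and differentiate in $t$. This gives $G'(v+s)=G'(\tilde v+s)$ for all $v,\tilde v\in\mathcal V$ and $s<\log R_0(\tau)$. Since $\mathcal V$ is a nondegenerate interval, $G$ is affine. Then (B1) shows that $\beta$ is a multiple of $\beta_0$, and the multiple must be $c$. The first displayed identity is immediate, and the others follow by differentiating in $v$.

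(b) Define

$$
f(s,v)=(\gamma-\gamma^c)(e^s)+(g-g^c)(\Lambda_0(e^s;v)).
$$

By (4), $f$ is uniformly Lipschitz in $(s,v)$, and $\partial_vf$ is uniformly Lipschitz in $v$. Also $f(\log t,x^T\beta_0)=\rho_\theta(t,x)-x^T(\beta-c\beta_0)$, so

$$
E\int_{\log t-1}^{\log t}f(s,V)^2ds\lesssim\|D_\theta\|^2/t+|\beta-c\beta_0|^2 .
$$

Choose $t\asymp u$ with $\Lambda_0(t;\max\mathcal V)=u$. The right side is then $O(\zeta)$.

Subintervals of $\mathcal V$ of any fixed length have probabilities bounded away from zero. The Lipschitz bound on $f$ therefore forces $\sup_v|f(\log t,v)|\to0$ uniformly as $\zeta\to0$. The Lipschitz bound on $\partial_vf$ then forces $\sup_v|\partial_vf(\log t,v)|\to0$. Finally, at $v=\max\mathcal V$ we have $\partial_vf=(g-g^c)'(u)q_0(u)H_0(u)$, and $q_0(u)H_0(u)\asymp u$. ∎

## S2 Proof of Theorem 1

Write $\hat D=D_{\hat\theta}$ and $D_n=D_{\theta_n^c}$. The inequality $\mathbb P_n\ell_{\hat\theta}\ge\mathbb P_n\ell_{\theta_n^c}$, together with (S3) and Lemma 4, gives

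$$
\|\hat D\|^2\lesssim\|D_n\|^2+O_p(n^{-1/2})\big(\|\hat D\|^{1/3}+\|D_n\|^{1/3}\big)+O_p(n^{-3/5}).
$$

Young's inequality with exponents $6$ and $6/5$ yields $\|\hat D\|^2\lesssim\|D_n\|^2+O_p(n^{-3/5})$. By Lemma 3(a), this is $\lesssim\varepsilon^2h+o_p(h)$. Lemma 3(b) gives the reverse bound, since $|\hat\beta-\beta_0|\ge|\varepsilon|$. As $\varepsilon\ne0$ is fixed,

$$
\|\hat D\|^2\asymp\varepsilon^2h\quad\text{w.h.p.} \tag{S6}
$$

By compactness and continuity, $\hat\theta$ approaches in probability the set of parameters described in Lemma 5(a). In particular,

$$
\hat\beta\to_pc\beta_0,\qquad \sup_x\|\hat D\|_x\to_p0,\qquad \sup_{t,x}|\Lambda_{\hat\theta}-\Lambda_0|\to_p0. \tag{S7}
$$

This proves the theorem. ∎

## S3 The Multiplier of the Anchor

By (S7), the bound $|\beta|\le M$ is inactive w.h.p. The scores for the free coefficients then vanish, so

$$
\mathbb P_n(X\xi_{\hat\theta})=S_ne_1 \tag{S8}
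$$

for a scalar $S_n$, where $e_j$ denotes the $j$th coordinate vector.

**Lemma 6.** *Under (B1)–(B4), define $\kappa_n=-S_n/(\varepsilon h)$. Then $|\kappa_n|\lesssim1$ w.h.p. There is $\varepsilon_0>0$ such that $\kappa_n\gtrsim1$ w.h.p. whenever $0<|\varepsilon|\le\varepsilon_0$.*

*Proof.* The feasible pairs $(\gamma,g)$ form a convex set. The derivative of the likelihood from $(\hat\gamma,\hat g)$ toward $(\gamma_n^\sigma,g_n^\sigma)$ is therefore nonpositive. Adding the derivative in $\beta$ and using (S8), we obtain

$$
\mathbb P_n\dot\ell_{\hat\theta,\theta_n^\sigma}\le(\sigma-c)S_n,\qquad\sigma\in J'. \tag{S9}
$$

*Step 1: upper bound.* We first check (S4) for $\hat\theta$. By (3), $u(g^c)'(u)=1-c+O(u)$. Apply Lemma 5(b) with $\eta=k-(1-\min J')$, and use (S6) and (S7). For a constant $A$, w.h.p.,

$$
u\hat g'(u)\le k+O(u)\qquad(Ah\le u\le\mu).
$$

The oscillation of $\hat g$ is bounded on $[0,h]$ by Lemma 3(b). It is bounded on $[h,Ah]$ and $[\mu,\infty)$ by (4) and the extension rule. Integration now gives (S4).

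Take $\sigma=c\pm\delta_1\varepsilon$. Lemmas 2 and 3 and (S6) give $\|\psi_{\hat\theta,\theta_n^\sigma}\|\lesssim|\varepsilon|h^{1/2}$ w.h.p. By (S3) and Lemma 4, the left side of (S9) is $O(\varepsilon^2h)+o_p(h)$. Using both signs gives $|S_n|\lesssim|\varepsilon|h$ w.h.p.

*Step 2: control of $\hat g'$ for small $\varepsilon$.* Write $\Lambda=\Lambda_{\hat\theta}$ and $\lambda=\lambda_{\hat\theta}$, and put

$$
\omega=\sup\{|u(\hat g-g_0)'(u)|:\ 0<u\le\sup_{t,x}\Lambda\}.
$$

Fix $\eta>0$. If $|\varepsilon|$ is small enough in terms of $\eta$, then (S6) allows us to apply Lemma 5(b) to every $u\in[h/2,\mu]$. On this range, $|u(\hat g-g_0)'(u)|\le\eta+O(|\varepsilon|)$.

On $[0,h]$, the function $u\hat g'(u)$ is a polynomial of bounded degree. Its supremum there is thus at most a constant times its supremum on $[h/2,h]$, while $ug_0'(u)=O(h)$. Beyond $\mu$, we use (4) and (S7). Altogether,

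$$
\omega\lesssim\eta+|\varepsilon|+o_p(1). \tag{S10}
$$

*Step 3: moving toward $\theta_0$ increases the likelihood.* Let $\psi$ and $\dot\Lambda$ correspond to the direction $\theta_0-\hat\theta$, and put $f=\psi+\hat D$. By (S2) and (S5),

$$
f=\hat g'(\Lambda)\dot\Lambda+g_0(\Lambda)-g_0(\Lambda_0).
$$

Since $\hat D$ is bounded and $g_0'$ is Lipschitz,

$$
\Lambda-\Lambda_0=\int_0^t\hat D\lambda\,ds+O(\|\hat D\|_x^2),\qquad
g_0(\Lambda)-g_0(\Lambda_0)=g_0'(\Lambda)(\Lambda-\Lambda_0)+O(\|\hat D\|_x^2).
$$

Substitution gives

$$
f=(\hat g-g_0)'(\Lambda)\int_0^t\psi\lambda\,ds+g_0'(\Lambda)\int_0^tf\lambda\,ds+O(\|\hat D\|_x^2).
$$

Apply Hardy's inequality to the first term and Gronwall's inequality to the second. This yields

$$
\|f\|_x\lesssim\omega\|\psi\|_x+\|\hat D\|_x^2
\le\omega\|f\|_x+(\omega+\|\hat D\|_x)\|\hat D\|_x .
$$

For small $\omega$, the first term on the right can be absorbed. By (S7), $\|f\|\lesssim\{\omega+o_p(1)\}\|\hat D\|$. Now (S3) gives

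$$
P\dot\ell_{\hat\theta,\theta_0}
=E\int\hat D(e^{\hat D}-1)\lambda_0y\,dt+O(\|f\|\,\|\hat D\|).
$$

The first term is $\gtrsim\|\hat D\|^2$. Choose $\eta$ and then $\varepsilon_0$ small enough in (S10). We obtain, w.h.p.,

$$
P\dot\ell_{\hat\theta,\theta_0}\gtrsim\|\hat D\|^2\gtrsim\varepsilon^2h,\qquad \|\psi\|\lesssim\|\hat D\|.
$$

*Step 4: lower bound.* W.h.p., $\Lambda\le\bar\mu$ by (S7). By Lemma 3(a) and (S2), replacing $\theta_0$ by $\theta_n^1$ changes $\psi$ uniformly by $O(h^{2/3})$. It therefore changes $P\dot\ell$ by $O(h^{2/3}\|\hat D\|)=o_p(h)$. By Lemma 4, replacing $P$ by $\mathbb P_n$ costs another $o_p(h)$. Taking $\sigma=1$ in (S9) gives $-\varepsilon S_n\gtrsim\varepsilon^2h$ w.h.p. ∎

## S4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $L_j$ be the maximized value of $\mathbb P_n\ell_\theta$ with anchor $j$, and put $b_j=\hat\beta^{(j)}-c\beta_0$. Then $e_j^Tb_j=0$. By (S8), w.h.p. the $\beta$-gradient at the $j$th maximizer is $S_n^{(j)}e_j$. By Lemma 1, the $\beta$-gradient is Lipschitz in $\beta$ with a deterministic constant, say $2A$.

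For small $s$, the parameter $(c\beta_0+se_1,\hat\gamma^{(1)},\hat g^{(1)})$ is feasible for the second problem. The parameter $(c\beta_0,\hat\gamma^{(2)},\hat g^{(2)})$ is feasible for the first. Taylor's inequality gives

$$
L_2\ge L_1+sS_n^{(1)}-A(s^2+|b_1|^2),\qquad L_1\ge L_2-A|b_2|^2 .
$$

Add these inequalities and take $s=S_n^{(1)}/(2A)$, which is $o_p(1)$. Then

$$
|b_1|^2+|b_2|^2\ge(S_n^{(1)})^2/(4A^2).
$$

Lemma 6 completes the proof. ∎

**Proof of Theorem 3.** Under (B5), $y$ depends on $x$ only through $v=x^T\beta_0$, and $E(W\mid V)=0$. The martingale variance formula gives

$$
E(\xi_{\theta_0}^2\mid X)=i(V),\qquad i(v)=\int_0^\tau\varphi_0(t;v)^2\lambda_0(t;v)y(t,v)\,dt .
$$

We have $i(v)>0$ because $\varphi_0(0;v)=1$. If $b_1=0$ and $b^TW=0$ almost surely, then (B1) gives $b=(b^Ta)\beta_0$, and hence $b=0$. Thus $I$ is nonsingular.

Put $b=\hat\beta-c\beta_0$, so that $b_1=0$. Since $W=X-a\beta_0^TX$ and $\beta_{01}=1$, equation (S8) gives

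$$
\mathbb P_n(W_{-1}\xi_{\hat\theta})=-S_na_{-1}=\kappa_n\varepsilon h\,a_{-1}. \tag{S11}
$$

We now expand the left side. By Section S2 and Lemma 5(a), $P(\xi_{\hat\theta}-\xi_{\theta^c})^2\to_p0$ and $\xi_{\theta^c}=\xi_{\theta_0}/c$. Lemma 4 yields

$$
(\mathbb P_n-P)(W_{-1}\xi_{\hat\theta})=c^{-1}\mathbb P_n\ell^*+o_p(n^{-1/2}). \tag{S12}
$$

For the mean, write $\varphi=\varphi_{\hat\theta}$ and $\lambda=\lambda_{\hat\theta}$, and define

$$
m(z,v)=\int_0^\tau\varphi(t;z)\{\lambda_0(t;v)-\lambda(t;z)\}y(t,v)\,dt .
$$

Then $P(W_{-1}\xi_{\hat\theta})=E\{W_{-1}m(cV+X^Tb,V)\}$, while $E\{W_{-1}m(cV,V)\}=0$. Suppressing $t$, we have

$$
\begin{aligned}
m(cv+s,v)-m(cv,v)
={}&\int\{\varphi(cv+s)-\varphi(cv)\}\{\lambda_0(v)-\lambda(cv)\}y\,dt\\
&-\int\varphi(cv+s)\{\lambda(cv+s)-\lambda(cv)\}y\,dt .
\end{aligned}
$$

Let $|s|\lesssim|b|$. By Lemmas 1 and 5(a), the first integral is $o_p(|s|)$ and the second is $sc^{-2}i(v)+o_p(|s|)$, uniformly in $v$. Since $E\{WVi(V)\}=0$, it follows that

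$$
P(W_{-1}\xi_{\hat\theta})=-c^{-2}Ib_{-1}+o_p(|b|). \tag{S13}
$$

Equations (S11)–(S13) and Lemma 6 first give $|b|=O_p(n^{-1/2}+h|a_{-1}|)$. Substituting this into the remainder gives the stated expansion. ∎

**Proof of Corollary 1.** The first term of the expansion, multiplied by $\sqrt n$, converges to $N(0,c^2I^{-1})$. The projection of the second term on $I^{-1}a_{-1}$ has a fixed sign and exact order $|\varepsilon|h$ w.h.p. Parts 1 and 3, and sufficiency in part 2, follow.

If $\sqrt n\,h$ stays away from zero along a subsequence, the projected, scaled error is shifted in a fixed direction by at least a positive constant. It cannot then converge to the centered normal law. ∎

## S5 Proof of Theorem 4

For $b\in\mathbb R^d$ and functions $v,w$, let $\psi[b,v,w]$ solve

$$
\psi=x^Tb+v(t)+w(\Lambda_0)+g_0'(\Lambda_0)\int_0^t\psi\lambda_0\,ds. \tag{S14}
$$

Use the inner product $\langle f_1,f_2\rangle=E\int f_1f_2\lambda_0y\,dt$. Let $\mathcal T$ be the closure of the functions $\psi[0,v,w]$ with $v,w$ smooth. Constants can be moved from $v$ to $w$, so a location constraint on $v$ does not change $\mathcal T$.

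Call $b$ *regular* if $\psi[b,v,w]\perp\mathcal T$ for some $v,w$ continuous on $[0,\tau]$ and $[0,\mu]$. Regular vectors form a linear space. Condition (C7) of THXZ says that $e_2,\dots,e_d$ are regular, with $v$ and $w$ having Lipschitz derivatives.

We claim that $\beta_0$ is not regular. By Gronwall's inequality, $(v,w)\mapsto\psi[0,v,w]$ is continuous in $L_2$. By (2), $V=\log H_0(\Lambda_0)-\log R_0(t)$, and both logarithms are square integrable. Hence $\psi[\beta_0,v,w]\in\mathcal T$ for all continuous $v,w$. If this function is also orthogonal to $\mathcal T$, it vanishes. Then (S14) gives $V+v(t)+w(\Lambda_0)=0$. Letting $t\downarrow0$ shows that $V$ is constant, which contradicts (B1).

*Part 1.* If (C7) held for both anchors, every coordinate vector would be regular, and so would $\beta_0$.

*Part 2.* Under (B5), $W_j\varphi_0$ is orthogonal to every function of $(t,V)$, and therefore to $\mathcal T$. Also

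$$
\psi[e_j,v,w]=W_j\varphi_0+\psi[a_j\beta_0,v,w].
$$

Thus $e_j$ is regular if and only if $a_j\beta_0$ is regular, that is, if and only if $a_j=0$. In that case we may take $v=w=0$. Since the last term of the display lies in $\mathcal T$, the same decomposition shows that $\ell^*$ is the efficient score.

*Part 3.* If $g_0$ is constant, the integral in (S14) disappears. Regularity of $e_j$ then means that $x_j+v(t)+w(\Lambda_0)\perp\mathcal T$ for some continuous $v,w$. Put $m=v(0)+w(0)$.

Let $\chi\ge0$ be smooth, supported in $[0,1]$, with integral 1. Take inner products with $\eta^{-1}\chi(t/\eta)$ and with $\eta^{-1}\chi(\Lambda_0/\eta)$, and let $\eta\downarrow0$. Since $y(0+,x)=1$ and $\lambda_0(0,x)$ is proportional to $e^{x^T\beta_0}$, dominated convergence gives

$$
E\{(X_j+m)e^V\}=0,\qquad E(X_j+m)=0 .
$$

Hence $\operatorname{Cov}(X_j,e^V)=0$.

For $j=2,\dots,d$, these equations say that $\beta_{0,-1}$ is a stationary point of

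$$
\beta_{-1}\longmapsto E\exp\{(X-EX)^T\beta\},\qquad\beta_1=1 .
$$

This function is strictly convex by (B1), so it has at most one stationary point. If $X_1$ is independent of $X_{-1}$, that point is $0$. ∎
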